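# Reinforcement Learning with General Utilities: Hidden Convexity Alone Gives Sample-Efficient Global Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for policy search with general utilities rest on two conditions. The first is hidden convexity: the occupancy measures of the policy class form a convex set. The second is a Lipschitz inverse of the occupancy map, which removes the need to explore. We show that the second condition is statistically unnecessary. For any Lipschitz policy class with $d$ bounded parameters and a convex occupancy set, $\tilde{\mathcal O}(d^4(1-\gamma)^{-4}\epsilon^{-2})$ trajectories suffice to find an $\epsilon$-optimal policy of the class, for a smooth utility that need not be concave. The bound does not depend on the numbers of states and actions. It needs no coverage assumption and no class of value functions, occupancy measures, density ratios or models. The result extends to a relaxed condition suited to neural networks: some student class can imitate mixtures of the policies up to a small supervised error. A relaxation is needed, because we prove that a network with a linear output layer has a convex occupancy set, in any given MDP, only if it is a lookup table. We also show that the tolerated imitation error must in general shrink polynomially with the log-cardinality of the student class.

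## 1 Introduction

In reinforcement learning (RL) with general utilities, an agent maximizes a function $F$ of its state-action occupancy measure $\lambda^\pi$. Linear utilities give standard RL, and nonlinear ones describe imitation, exploration and constrained control (Hazan et al., 2019; Zhang et al., 2020).

The objective is nonconcave in the policy parameter $\theta$. The usual route to global optimality is a change of variables. One assumes that the measures $\lambda^{\pi_\theta}$ form a convex set, at least locally, and that $\theta\mapsto\lambda^{\pi_\theta}$ has a Lipschitz inverse. Under such an overparametrization assumption, Zhang et al. (2021) and Barakat et al. (2023) obtain an $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexity. The Lipschitz constant hides the cost of exploration. Even for tabular policies, it is bounded by assuming that every state has initial probability at least $\rho_{\min}$, and $1/\rho_{\min}$ is at least the number of states.

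Barakat et al. (2023, Section 7 and Appendix C) ask whether their assumption admits neural network policies, and whether it can be relaxed so that it does. They also ask how to escape the curse of dimensionality, since their result for large spaces gives only stationarity and scales with $|\mathcal A|/\rho_{\min}$.

We answer these questions at the level of sample complexity:

- **Hidden convexity alone suffices.** A convex occupancy set makes global optimization possible with $\tilde{\mathcal O}(d^4(1-\gamma)^{-4}\epsilon^{-2})$ trajectories (Corollary 4.6). The learner is given only the policy class and the utility.
- **Approximate imitation is enough.** The main result, Theorem 4.5, only asks that a student class can imitate mixtures of the policies. Hidden convexity and linear occupancy features both imply this condition.
- **Exact hidden convexity excludes ordinary networks.** For softmax policies with a linear output layer, it forces a lookup table with at most $2d+1$ entries (Theorem 5.2). The overparametrization assumption on all of $\mathbb R^d$ even forces a constant objective (Proposition 5.1).
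- **The tolerance cannot be size-free.** An imitation error of roughly the inverse square root of the student's log-cardinality can make the problem exponentially hard (Theorem 5.4).

Our algorithm enumerates policies. It is not a policy gradient method, and we do not claim that it is computationally efficient.

**Related works.** We discuss three lines of work, then the origin of our tools.

**Hidden convexity.** The first-order theory was developed further by Fatkhullin et al. (2024, 2025) and Wolf et al. (2026), with bounds that depend on the Lipschitz constant of the inverse map. Barakat et al. (2025) treat large spaces by combining overparametrization with a realizable class of occupancy measures. To our knowledge, no earlier polynomial bound follows from convexity of the occupancy set alone.

**Learning with a policy class only.** Classical guarantees need an exploratory reset distribution and closure under policy improvement (Kakade and Langford, 2002). Without further assumptions the problem is exponentially hard, even with low-rank dynamics or good coverage (Sekhari et al., 2021; Krishnamurthy et al., 2025). Jia et al. (2023) study conditions on the class that work for all MDPs.

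**Occupancy measures and density ratios.** Huang et al. (2023) and Lin et al. (2026) handle general utilities under linear structure in the dynamics. Amortila et al. (2024) explore using realizable value and density ratio classes, under the coverability condition of Xie et al. (2023). The closest work technically is that of van der Laan and Kallus (2026) and van der Laan et al. (2026). They evaluate a policy offline from a realizable ratio class alone, using a contraction in KL divergence and, in the second paper, pairwise critics. We have no ratio class and no covering data, and must obtain substitutes for both from convexity.

**Tools.** Our sign tests follow minimum distance estimation (Yatracos, 1985). Our weights combine truncation and bias correction (Munos et al., 2016; Wang et al., 2017) with a forward trace (Sutton et al., 2016). Weisz et al. (2023) also pass over states where the choice of action matters little. The sequences in Lemma 4.4 are in the spirit of the eluder dimension (Russo and Van Roy, 2013).

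## 2 Preliminaries

**Notations.** The symbol $\|\cdot\|$ denotes the $\ell_1$ norm, and $x_+$ is the entrywise positive part. For $d\in\mathbb R^{\mathcal S}$ and a kernel $q$, put $(d\otimes q)(s,a)=d(s)q(a|s)$. For $x\in\mathbb R^{\mathcal S\times\mathcal A}$, put $x_{\mathcal S}(s)=\sum_a x(s,a)$.

**Markov decision process with general utility.** The spaces $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. The transition kernel $\mathcal P$ and the initial distribution $\rho$ are unknown. The discount factor is $\gamma$, and $H=1/(1-\gamma)$. Write $(Px)(s')=\sum_{s,a}x(s,a)\mathcal P(s'|s,a)$, so that $\|Px\|\le\|x\|$.

We use normalized occupancy measures $\lambda^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a)$. They satisfy
$$\lambda^\pi=d^\pi\otimes\pi,\qquad d^\pi=(1-\gamma)\rho+\gamma P\lambda^\pi. \tag{1}$$

**Problem formulation.** Given a class $\Pi$ of stationary policies, we want to maximize $F(\lambda^\pi)$ over $\pi\in\Pi$. The learner can evaluate $\nabla F$ and sample trajectories $(s_t,a_t)_{0\le t<T}$ from $\rho$. The length $T$ is drawn independently with $\mathbb P(T>t)=\gamma^t$, so its mean is $H$.

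**Mixtures and imitation.** An *$n$-mixture* of $\Pi$ is a measure $\sigma=\frac1n\sum_{j=1}^n\lambda^{\pi_j}$ with $\pi_j\in\Pi$, repetitions allowed. The *imitation error* of a policy $q$ is
$$\iota(\sigma,q)=\|\sigma-\sigma_{\mathcal S}\otimes q\|.$$
It is the average $\ell_1$ error of $q$ in predicting the action distribution from the state under $\sigma$. The map $x\mapsto\iota(x,q)$ is a seminorm, and $\iota(x,q)\le2\|x\|$.

The learner also has a *student class* $\bar\Pi$, which may equal $\Pi$. Both classes are finite. Parametrized classes are handled by covering.

**Mean estimation.** We use median of means in the following form (see Hsu and Sabato, 2016). If $Z$ takes values in a Euclidean space and $\mathbb E\|Z\|_2^2\le v$, then $\mathcal O((1+v/\alpha^2)\log(2/\delta))$ independent copies give an estimate within Euclidean distance $\alpha$ of $\mathbb EZ$, with probability at least $1-\delta$.

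## 3 Exploration by Mixture Imitation

Suppose we run a policy $b$ and want to evaluate a policy $\pi$. The policy that exactly imitates $(\lambda^\pi+\lambda^b)/2$ is
$$q^*=\frac{d^\pi\pi+d^b b}{d^\pi+d^b},\qquad\text{so}\qquad \frac{d^\pi}{d^b}=\frac{q^*-b}{\pi-q^*}\quad\text{wherever }\pi\ne b.$$
A class that contains $q^*$ therefore encodes the density ratio where the two policies differ. Where they agree it encodes nothing, but there the trajectories of $b$ already follow $\pi$. Our estimator uses both facts.

Fix a level $B>0$ and a candidate $q$ for $q^*$. At pairs $(s,a)$ where $\pi>b$, define
$$q^{\max}=\frac{(B+1)b\pi}{\pi+Bb},\qquad \bar q=\min\{\max\{q,b\},q^{\max}\},\qquad w_q=\frac{\bar q-b}{\pi-\bar q}. \tag{2}$$
Here $b\le q^{\max}<\pi$ and $0\le w_q\le Bb/\pi$, with equality on the right when $\bar q=q^{\max}$. At all other pairs set $w_q=0$.

Along a trajectory of $b$, define
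$$W_0=1,\qquad W_{t+1}=\frac{\min\{\pi,b\}\,W_t+(\pi-b)_+\,w_q}{b}\quad\text{evaluated at }(s_t,a_t). \tag{3}$$
With $W_t$ in place of $w_q$, this would be the usual importance sampling weight, which can grow exponentially. The weights (3) satisfy $W_t\le1+Bt$. Put
$$\hat\nu_q=(1-\gamma)\sum_{t<T}W_{t+1}\delta_{s_t,a_t},\qquad \hat d_q=(1-\gamma)\sum_{t<T}W_t\,\delta_{s_t},$$
and let $\nu_q$ and $d_q$ be their expectations.

The measure $\nu_q$ is a candidate for $\lambda^\pi$. We test its flow residual against signs:
$$R_q=\nu_q-d_q\otimes\pi,\qquad f_{q,q'}=\begin{cases}+1&\text{where }w_q>w_{q'},\\-1&\text{elsewhere.}\end{cases}$$
The dependence of these objects on $\pi$, $b$ and $B$ is left implicit.

**Algorithm 1 (Exploration by mixture imitation).**

*Input:* $\Pi,\bar\Pi,K,\epsilon,\delta$. Set $\eta=\epsilon/(10H)$ and $\bar\zeta=\eta/(12HK)$. Choose any $\pi_1\in\Pi$.

For $k=1,\dots,K-1$:

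1. **Imitate.** Sample from $\sigma_k=\frac1k\sum_{j\le k}\lambda^{\pi_j}$. For all $q,q'\in\bar\Pi$, estimate $\langle\operatorname{sign}(q-q'),\,(\sigma_k)_{\mathcal S}\otimes q-\sigma_k\rangle$ to accuracy $\bar\zeta$. Let $b$ be the $q$ that minimizes the largest estimate over $q'$.
2. **Test.** Run $b$ and set $B=k$. For all $\pi\in\Pi$ and $q,q'\in\bar\Pi$, estimate $\langle f_{q,q'},R_q\rangle$ to accuracy $\eta$. Let $\operatorname{score}(\pi)$ be the $\min_q\max_{q'}$ of these estimates. Let $\nu^\pi=\nu_q$ for the minimizing $q$.
3. **Explore.** If every score is at most $7\eta$, go to step 4. Otherwise let $\pi_{k+1}$ be any policy whose score exceeds $7\eta$.

After the loop:

4. **Linearize.** Run $b$. Estimate each $\nu^\pi$ to Euclidean accuracy $\epsilon$, and project onto the simplex to get $\tilde\lambda^\pi$. For a fixed $\lambda_0$ in the simplex, put $r^\pi=\int_0^1\nabla F(\lambda_0+t(\tilde\lambda^\pi-\lambda_0))\,dt$.
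5. **Select.** Run $b$. Estimate each $\langle r^\pi,\nu^\pi-\lambda_0\rangle$ to accuracy $l_\lambda\epsilon$, where $l_\lambda$ bounds $\|\nabla F\|_\infty$. Return a maximizer $\hat\pi$.

Each step draws one fresh batch of trajectories, shared by all its estimates. Each estimate uses median of means with failure probability $\delta/(2K|\Pi||\bar\Pi|^2)$. A sample from $\sigma_k$ is the last pair of a trajectory of a uniformly chosen $\pi_j$.

## 4 Sample Complexity Analysis

We make one assumption on the utility and one on the policies.

**Assumption 4.1.** $F$ is differentiable on the simplex over $\mathcal S\times\mathcal A$. For all $\lambda,\lambda'$ in the simplex, $\|\nabla F(\lambda)\|_\infty\le l_\lambda$ and $\|\nabla F(\lambda)-\nabla F(\lambda')\|_\infty\le L_\lambda\|\lambda-\lambda'\|_2$.

This is the smoothness condition of Barakat et al. (2023), imposed on the whole simplex. Concavity is not required.

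**Assumption 4.2 (Mixture imitation).** For every $n\le N$ and every $n$-mixture $\sigma$ of $\Pi$, some $q\in\bar\Pi$ satisfies $\iota(\sigma,q)\le\zeta$.

A class with a convex occupancy set satisfies this with $\bar\Pi=\Pi$, $\zeta=0$ and every $N$.

### 4.1 Imitation certifies off-policy estimates

The first lemma says that a candidate passing the test is accurate, whether or not $b$ covers $\pi$. It also says that a good imitator can fail only if $\pi$ is poorly covered.

**Lemma 4.3.** Let $\pi,b,q^\circ$ be any policies, let $B>0$, and put $\xi=(B+1)\,\iota(\lambda^\pi+\lambda^b,q^\circ)$. Then:

(i) every policy $q$ satisfies $\|\nu_q-\lambda^\pi\|\le H\big(\langle f_{q,q^\circ},R_q\rangle+2\xi\big)$;

(ii) $\|R_{q^\circ}\|\le2\xi+2\|(\lambda^\pi-B\lambda^b)_+\|$.

### 4.2 Imitation bounds the length of exploration

Policies that keep reaching new regions have exponentially many well-separated mixtures. A small student class cannot imitate them all. Let $C=\sum_{s,a}\max_{\pi\in\Pi}\lambda^\pi(s,a)$ be the coverability coefficient.

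**Lemma 4.4.** Let $\eta>0$, and suppose that $\pi_1,\dots,\pi_K\in\Pi$ satisfy
$$\Big\|\Big(\lambda^{\pi_k}-\sum_{j<k}\lambda^{\pi_j}\Big)_+\Big\|>\eta\qquad(1\le k\le K). \tag{4}$$
Then $K<C/\eta$. If Assumption 4.2 holds with $N\ge K$ and $\zeta\le\eta/(HK)$, then also $K<2\log_2|\bar\Pi|+2$.

### 4.3 Global optimality

**Theorem 4.5.** Let $\epsilon,\delta\in(0,1)$, and let $K$ be an integer with
$$K\ge\min\{2\log_2|\bar\Pi|+2,\ 10HC/\epsilon\}.$$
Let Assumption 4.1 hold, and let Assumption 4.2 hold with $N=2K$ and $\zeta\le\epsilon/(120H^2K)$. Then Algorithm 1 uses
$$\mathcal O\Big(\frac{H^4K^3}{\epsilon^2}\log\frac{K|\Pi||\bar\Pi|}{\delta}\Big)$$
trajectories, and with probability at least $1-\delta$,
$$\max_{\pi\in\Pi}\|\nu^\pi-\lambda^\pi\|\le\epsilon,\qquad F(\lambda^{\hat\pi})\ge\max_{\pi\in\Pi}F(\lambda^\pi)-4(l_\lambda+L_\lambda)\epsilon.$$

The choice $K=\lceil2\log_2|\bar\Pi|\rceil+2$ always meets the first condition, so no bound on $C$ is needed. Taking both classes to be a net of a parametrized class gives the following.

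**Corollary 4.6 (Hidden convexity suffices).** Let $\Theta\subset\mathbb R^d$ lie in a ball of radius $R$. Suppose that $\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|\le l_\pi\|\theta-\theta'\|_2$ for all $s,\theta,\theta'$, and that $\{\lambda^{\pi_\theta}:\theta\in\Theta\}$ is convex. Under Assumption 4.1,
$$\tilde{\mathcal O}\Big(\frac{d^4(l_\lambda+L_\lambda)^2}{(1-\gamma)^4\epsilon^2}\Big)$$
trajectories suffice to find, with probability at least $1-\delta$, a parameter $\hat\theta$ such that $F(\lambda^{\pi_{\hat\theta}})\ge\sup_\theta F(\lambda^{\pi_\theta})-\epsilon$. The dependence on $R$, $l_\pi$ and $1/\delta$ is polylogarithmic.

**Remark 4.7.** The exponent of $\epsilon$ is optimal, since the setting contains two-armed bandits. Steps 1–3 do not use $F$, so one exploration phase serves every utility. It also serves rewards that are only observed along trajectories, because $\hat\nu_q$ is supported on visited pairs.

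**Remark 4.8.** Hidden convexity does not supply a small class of values or density ratios. Consider policies that are arbitrary on a few given states and follow one fixed controller elsewhere. This class has a convex occupancy set in every MDP, while the dynamics on the remaining states are unrestricted.

## 5 General Policy Parametrizations

### 5.1 Exact hidden convexity is restrictive

Consider softmax policies $\pi_\theta(a|s)\propto\exp\psi(s,a;\theta)$, and write $\lambda(\theta)=\lambda^{\pi_\theta}$. We discard unreachable states, so that $\lambda(\theta)>0$.

Assumption 4.10 of Barakat et al. (2023) requires the following at every $\theta\in\mathbb R^d$. The map $\lambda(\cdot)$ has a local inverse that is $l$-Lipschitz, with $l$ independent of $\theta$. The domain of this inverse contains an initial piece of the segment from $\lambda(\theta)$ to an optimal $\lambda(\theta^*)$.

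**Proposition 5.1.** Let $\psi$ be continuously differentiable, and let $F$ be concave and satisfy Assumption 4.1. Under the condition just stated, $F(\lambda(\theta))$ is constant on $\mathbb R^d$.

Restricting the parameter set avoids this obstruction. The next one comes from convexity itself.

Call a parametrization *rescalable* if, for every $\theta\in\Theta$ and $t\in(0,1]$, some $\theta'\in\Theta$ has $\psi(\cdot;\theta')=t\,\psi(\cdot;\theta)$. Log-linear policies and networks with a linear output layer are rescalable, with or without norm bounds on the weights.

**Theorem 5.2.** Let $\psi$ be locally Lipschitz on $\mathbb R^d$ and rescalable on $\Theta$. Suppose that $\lambda(\Theta)$ is convex in a given MDP. Then there is a map $c:\mathcal S\times\mathcal A\to\{0,\dots,2d\}$ such that every $\pi_\theta$, $\theta\in\Theta$, has the form
$$\pi_\theta(a|s)\propto\exp\vartheta_{c(s,a)}\qquad\text{for some }\vartheta\in\mathbb R^{2d+1}.$$

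In particular, convexity fails as soon as one policy of the class has more than $(2d+1)^2$ distinct odds $\pi_\theta(a|s)/\pi_\theta(a'|s)$. For a single state, the theorem is related to the description of models that are both exponential and mixture families (Nagaoka, 2017).

### 5.2 Classes that satisfy the relaxed assumption

Assumption 4.2 is a supervised approximation condition on the student, which may be larger than the policies it imitates. With $K=\lceil10HC/\epsilon\rceil$, Theorem 4.5 tolerates an error of order $\epsilon^2/(H^3C)$, whatever the size of the student. Here are two explicit constructions.

**Proposition 5.3.** Let $\Pi$ be any finite policy class, and let $\epsilon_{\rm app}\le1$.

(i) *Linear features.* Suppose that each $\lambda^\pi$ is within $\ell_1$ distance $\epsilon_{\rm app}$ of a known $m$-dimensional space. For every $\alpha>0$, there is a student class with $\log|\bar\Pi|\le m\log(1+4/\alpha)$ that satisfies Assumption 4.2 with $\zeta=2(\epsilon_{\rm app}+\alpha)$ and every $N$.

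(ii) *Mixtures of experts.* Let $\mathcal G$ be a finite class of positive functions on $\mathcal S$, and let $\omega\ge0$ be an unknown measure on $\mathcal S$. Suppose that each $\pi\in\Pi$ has some $g\in\mathcal G$ with $\|d^\pi-g\omega\|\le\epsilon_{\rm app}$. Then the gated policies
$$q=\frac{\sum_{j\le n}g_j\pi_j}{\sum_{j\le n}g_j},\qquad n\le N,\quad g_j\in\mathcal G,\quad \pi_j\in\Pi,$$
satisfy Assumption 4.2 with $\zeta=2\epsilon_{\rm app}$ and $\log|\bar\Pi|\le N\log(1+|\mathcal G||\Pi|)$.

Part (i) covers the large state-action setting of Barakat et al. (2023), with the approximation error measured in $\ell_1$. In part (ii), the gates and experts may be arbitrary networks. There the student grows with $N$, so one takes $K=\lceil10HC/\epsilon\rceil$.

### 5.3 A limit on the tolerance

Without a bound on $C$, Theorem 4.5 needs $\zeta$ of order $1/\log|\bar\Pi|$. Some polynomial decay is unavoidable, as it is for misspecified value features (Du et al., 2020).

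**Theorem 5.4.** Let $H\ge6$ be an integer and $p$ a prime. There are a known reward with values in $\{0,1\}$, a family of MDPs, and classes with $|\Pi|=2^H$ and $\log|\bar\Pi|=\mathcal O(Hp^2\log p)$, such that:

(i) each MDP satisfies Assumption 4.2 with $\zeta=2H/p$ and every $N$;

(ii) every algorithm using fewer than $2^{H-5}$ trajectories has expected suboptimality above $1/16$ in one of these MDPs.

Thus an error $\zeta=\tilde{\mathcal O}\big(H^{3/2}/\sqrt{\log|\bar\Pi|}\big)$ can already make learning exponentially hard.

## 6 Perspectives

Hidden convexity has mainly been used to rule out bad stationary points. The results above show that it also supplies importance weights and limits the amount of exploration. Three questions remain open. Can the algorithm be implemented with supervised learning oracles? What are the optimal powers of $d$ and $H$? Where does the true tolerance lie between $1/\log|\bar\Pi|$ and $1/\sqrt{\log|\bar\Pi|}$?

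# Appendix

## A Proofs for Section 4

We use one standard inequality throughout. By (1), every mixture $\sigma$ satisfies $\sigma_{\mathcal S}=(1-\gamma)\rho+\gamma P\sigma$. Hence, for every policy $q$,
$$\|\sigma-\lambda^q\|\le\iota(\sigma,q)+\|\sigma_{\mathcal S}-d^q\|\le\iota(\sigma,q)+\gamma\|\sigma-\lambda^q\|,$$
and so
$$\|\sigma-\lambda^q\|\le H\,\iota(\sigma,q). \tag{5}$$

### A.1 Proof of Lemma 4.3

Split $\pi=m+e$, with $m=\min\{\pi,b\}$ and $e=(\pi-b)_+$. Define, entrywise,
$$y=d^\pi\otimes e,\qquad x_q=w_q\cdot(d^b\otimes e),\qquad \Delta=(B+1)\,\big|\lambda^\pi+\lambda^b-(d^\pi+d^b)\otimes q^\circ\big|.$$
Then $\|\Delta\|=\xi$.

**Step 1: comparing $x_{q^\circ}$ with $y$.** We claim that every pair $(s,a)$ satisfies at least one of:

(a) $|x_{q^\circ}-y|\le\Delta$;

(b) $\pi>b$, $\ w_{q^\circ}=Bb/\pi$, and $0\le y-x_{q^\circ}\le(\lambda^\pi-B\lambda^b)_+$.

Put $D=d^\pi(s)+d^b(s)$. If $\pi\le b$ or $D=0$, then $x_{q^\circ}=y=0$ and (a) holds. Otherwise let $q^*=(\lambda^\pi+\lambda^b)/D\in[b,\pi]$. By (2), $1+w_{q^\circ}=e/(\pi-\bar q^\circ)$. Therefore
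$$y-x_{q^\circ}=\frac{e}{\pi-\bar q^\circ}\Big(d^\pi(\pi-\bar q^\circ)-d^b(\bar q^\circ-b)\Big)=(1+w_{q^\circ})\,D\,(q^*-\bar q^\circ).$$

If $q^*\le q^{\max}$ or $q^\circ\le q^{\max}$, clipping does not move $q^\circ$ away from $q^*$. Since $1+w_{q^\circ}\le B+1$, (a) follows.

In the remaining case $\bar q^\circ=q^{\max}<q^*$. Then $w_{q^\circ}=Bb/\pi$ and $0<y-x_{q^\circ}=(e/\pi)(\lambda^\pi-B\lambda^b)$, which gives (b).

Summing over pairs yields
$$\|x_{q^\circ}-y\|\le\xi+\|(\lambda^\pi-B\lambda^b)_+\|. \tag{6}$$

**Step 2: the test has nearly the right sign.** Fix $q$, and write $z=x_q-y$ and $f=f_{q,q^\circ}$.

Where $f=+1$, the weight $w_{q^\circ}$ is below its maximum, so (b) fails and (a) holds. There $z\ge x_{q^\circ}-y\ge-\Delta$. Where $f=-1$, either alternative gives $z\le x_{q^\circ}-y\le\Delta$. In both cases $fz\ge|z|-2\Delta$, so
$$\langle f,z\rangle\ge\|z\|-2\xi. \tag{7}$$

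**Step 3: the flow equation.** In (3), condition on the trajectory up to $s_t$ and average over $a_t\sim b$. This gives $\nu_q=d_q\otimes m+x_q$. The identity also holds where $b=0$, since $m=w_q=0$ there. Next, $W_{t+1}$ is determined before $s_{t+1}$ is drawn, so $d_q=(1-\gamma)\rho+\gamma P\nu_q$.

Subtract (1) and the identity $\lambda^\pi=d^\pi\otimes m+y$. With $v=\nu_q-\lambda^\pi$ and $g=\gamma Pv$, we obtain
$$v=z+g\otimes m,\qquad R_q=z-g\otimes e.$$
Since $m+e$ is a policy, $\|g\otimes m\|+\|g\otimes e\|=\|g\|\le\gamma\|v\|$. Also $\|g\otimes m\|\ge\|v\|-\|z\|$. Hence
$$\|g\otimes e\|\le\|z\|-(1-\gamma)\|v\|. \tag{8}$$

By (7) and (8), $\langle f,R_q\rangle\ge(1-\gamma)\|v\|-2\xi$, which is (i). By (8), $\|R_q\|\le2\|z\|$. Taking $q=q^\circ$ and using (6) gives (ii). ∎

### A.2 Proof of Lemma 4.4

Write $\lambda_k=\lambda^{\pi_k}$. Entrywise,
$$\sum_k\Big(\lambda_k-\sum_{j<k}\lambda_j\Big)_+\le\sum_k\Big(\lambda_k-\max_{j<k}\lambda_j\Big)_+=\max_k\lambda_k,$$
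where an empty maximum is zero. Summing over pairs gives $K\eta<C$.

For the second claim, suppose that $K\ge2\log_2|\bar\Pi|+2$. Put $n=\lfloor\log_2|\bar\Pi|\rfloor+1$, so that $2n\le K$. For each choice $I=(I_1,\dots,I_n)$ with $I_i\in\{2i-1,2i\}$, let $\sigma_I=\frac1n\sum_i\lambda_{I_i}$.

Take $I\ne I'$, and let $i$ be the last position where they differ, say with $I_i=2i$. Then, entrywise,
$$n(\sigma_I-\sigma_{I'})\ge\lambda_{2i}-\sum_{j<2i}\lambda_j.$$
By (4), $\|\sigma_I-\sigma_{I'}\|>\eta/n\ge2H\zeta$.

By Assumption 4.2 and (5), each $\sigma_I$ is within $H\zeta$ of $\lambda^q$ for some $q\in\bar\Pi$. There are $2^n>|\bar\Pi|$ choices of $I$, so two of them share the same $q$. Their distance is at most $2H\zeta$, a contradiction. ∎

### A.3 Proof of Theorem 4.5

The algorithm computes at most $2K|\Pi||\bar\Pi|^2$ estimates. Each uses a batch drawn after its target has been determined. With probability at least $1-\delta$ they are all accurate, and we work on this event. By hypothesis, $\zeta\le\bar\zeta$.

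**Imitation.** Fix a round $k$ and write $\sigma=\sigma_k$. Choose $q_0\in\bar\Pi$ with $\iota(\sigma,q_0)\le\bar\zeta$. All estimates with $q=q_0$ are at most $2\bar\zeta$, so the same holds for the minimizer $b$. With $h=\operatorname{sign}(b-q_0)$,
$$\|\sigma_{\mathcal S}\otimes(b-q_0)\|=\langle h,\sigma_{\mathcal S}\otimes b-\sigma\rangle+\langle h,\sigma-\sigma_{\mathcal S}\otimes q_0\rangle\le3\bar\zeta+\bar\zeta.$$
Thus $\iota(\sigma,b)\le5\bar\zeta$, and (5) gives
$$\|\lambda^b-\sigma_k\|\le5H\bar\zeta. \tag{9}$$

**Testing.** Fix $\pi\in\Pi$. The measure $(\lambda^\pi+\sigma_k)/2$ is a $2k$-mixture. So some $q^\circ\in\bar\Pi$ has $\iota(\lambda^\pi+\sigma_k,q^\circ)\le2\bar\zeta$. By (9) and $B+1\le K$, the quantity $\xi$ of Lemma 4.3 satisfies
$$\xi\le K(2\bar\zeta+10H\bar\zeta)\le12HK\bar\zeta=\eta.$$

Suppose that $\operatorname{score}(\pi)\le7\eta$. Then the minimizing $q$ has $\langle f_{q,q^\circ},R_q\rangle\le8\eta$, and Lemma 4.3(i) gives
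$$\|\nu^\pi-\lambda^\pi\|\le10H\eta=\epsilon. \tag{10}$$

Suppose instead that $\operatorname{score}(\pi)>7\eta$. Then $\|R_{q^\circ}\|>6\eta$, and Lemma 4.3(ii) gives $\|(\lambda^\pi-k\lambda^b)_+\|>2\eta$. By (9), $k\|\lambda^b-\sigma_k\|\le\eta$. Therefore
$$\Big\|\Big(\lambda^\pi-\sum_{j\le k}\lambda^{\pi_j}\Big)_+\Big\|>\eta.$$

**Termination.** If all $K-1$ rounds added a policy, then $\pi_1,\dots,\pi_K$ would satisfy (4); for $k=1$ the left side equals one. Lemma 4.4 would give $K<\min\{2\log_2|\bar\Pi|+2,\ C/\eta\}$, contrary to the choice of $K$. So in some round all scores are at most $7\eta$, and (10) holds for every $\pi\in\Pi$.

**Selection.** Projection is nonexpansive and $\|\cdot\|_2\le\|\cdot\|$, so $\|\tilde\lambda^\pi-\lambda^\pi\|_2\le2\epsilon$. We have
$$F(\lambda^\pi)-F(\lambda_0)=\int_0^1\big\langle\nabla F(\lambda_0+t(\lambda^\pi-\lambda_0)),\,\lambda^\pi-\lambda_0\big\rangle\,dt.$$
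By Assumption 4.1 and $\|\lambda^\pi-\lambda_0\|\le2$, this is within $2L_\lambda\epsilon$ of $\langle r^\pi,\lambda^\pi-\lambda_0\rangle$. Replacing $\lambda^\pi$ by $\nu^\pi$ costs at most $l_\lambda\epsilon$, and estimation costs another $l_\lambda\epsilon$.

Step 5 therefore estimates every $F(\lambda^\pi)-F(\lambda_0)$ within $2(l_\lambda+L_\lambda)\epsilon$. This proves the bound for $\hat\pi$.

**Number of trajectories.** Put $\ell=\log(K|\Pi||\bar\Pi|/\delta)$. For a sign function $h$, step 1 uses the unbiased statistic $\sum_{a'}q(a'|s)h(s,a')-h(s,a)\in[-2,2]$. It needs $\mathcal O(\ell/\bar\zeta^2)=\mathcal O(H^4K^2\ell/\epsilon^2)$ trajectories.

For $t\le T$ we have $W_t\le KT$, so $\|\hat\nu_q\|$ and $\|\hat d_q\|$ are at most $KT^2/H$. Also
$$\mathbb ET^4\le\mathbb E[T(T+1)(T+2)(T+3)]=24H^4.$$
Hence the statistic $\langle f_{q,q'},\hat\nu_q-\hat d_q\otimes\pi\rangle$ has second moment at most $96K^2H^2$. Step 2 needs $\mathcal O(K^2H^2\ell/\eta^2)=\mathcal O(H^4K^2\ell/\epsilon^2)$ trajectories.

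By the same moment bound, steps 4 and 5 need $\mathcal O(H^2K^2\ell/\epsilon^2)$ trajectories. Summing over fewer than $K$ rounds completes the proof. ∎

### A.4 Proof of Corollary 4.6

Let $\Pi=\bar\Pi$ consist of the policies of an $\alpha$-net of $\Theta$, with $|\Pi|\le(1+2R/\alpha)^d$. By convexity, every mixture $\sigma$ equals $\lambda^{\pi_\theta}$ for some $\theta\in\Theta$. The net point $\theta'$ nearest to $\theta$ has $\iota(\sigma,\pi_{\theta'})\le l_\pi\alpha$. So Assumption 4.2 holds with $\zeta=l_\pi\alpha$ and every $N$.

Put $\epsilon'=\epsilon/(5(l_\lambda+L_\lambda))$. We may assume $\epsilon'<1$, since otherwise every policy is $\epsilon$-optimal. Take $K=\lceil2d\log_2(1+2R/\alpha)\rceil+2$. The condition $l_\pi\alpha\le\epsilon'/(120H^2K)$ holds for an $\alpha$ that is inverse polynomial in $d,H,l_\pi,R$ and $1/\epsilon'$. Thus $K=\tilde{\mathcal O}(d)$.

By (5), restricting to the net loses at most $l_\lambda Hl_\pi\alpha\le l_\lambda\epsilon'$ in utility. Theorem 4.5 with accuracy $\epsilon'$ gives the claim. ∎

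## B Proofs for Section 5

### B.1 Proof of Proposition 5.1

The function $J(\theta)=F(\lambda(\theta))$ is bounded and continuously differentiable. Let $\theta_t$ be the local preimage of $(1-t)\lambda(\theta)+t\lambda(\theta^*)$. Then $\|\theta_t-\theta\|_2\le2lt$, and concavity gives $J(\theta_t)-J(\theta)\ge t(J(\theta^*)-J(\theta))$. Letting $t\to0$,
$$J(\theta^*)-J(\theta)\le2l\,\|\nabla J(\theta)\|_2\qquad\text{for all }\theta.$$

For $\mu>0$, let $u_\mu$ minimize $J(\theta)+\mu\|\theta\|_2^2$. As $\mu\to0$ we have $J(u_\mu)\to\inf J$. Since $\mu\|u_\mu\|_2^2\le J(0)-\inf J$, we also have $\|\nabla J(u_\mu)\|_2=2\mu\|u_\mu\|_2\to0$. Hence $J(\theta^*)\le\inf J$. ∎

### B.2 Proof of Theorem 5.2

Let $n$ be the dimension of the affine hull of $\lambda(\Theta)$, and let $U$ be the relative interior of $\lambda(\Theta)$. By convexity, $U$ is nonempty. A locally Lipschitz map does not increase Hausdorff dimension, so $n\le d$.

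Each coordinate $\lambda(s,a)$ is an affine function on the hull and is positive on $\lambda(\Theta)$. Give two pairs the same label when their coordinates are proportional. Then $\lambda(s,a)=\kappa_{sa}L_{c(s,a)}(\lambda)$, where $\kappa_{sa}>0$ and the $L_c$ are pairwise nonproportional affine functions.

**Independence of logarithms.** Suppose that $\sum_c\beta_c\log L_c$ is constant on $U$ and that $\sum_c\beta_c=0$. Then $\sum_c\beta_c\nabla L_c/L_c=0$ as a rational function. The nonconstant $L_c$ vanish on distinct hyperplanes, so the poles cannot cancel and their coefficients are zero. At most one $L_c$ is constant, and its coefficient is then zero too.

**Counting labels.** Join two distinct labels when they occur at the same state. Take a spanning forest of this graph, with $r$ edges. Each edge $j$ comes with an odds function
$$x_j=\frac{\lambda(s,a)}{\lambda(s,a')}=\frac{\pi(a|s)}{\pi(a'|s)}.$$
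The signed incidence vectors of a forest are linearly independent. By the previous paragraph, every nontrivial linear combination of the $\log x_j$ is a nonconstant analytic function on $U$.

Suppose that $r>n$. The $x_j$ are rational functions of $n$ variables, so some nonzero polynomial $Q(x)=\sum_\alpha Q_\alpha x^\alpha$ vanishes on their values throughout $\lambda(\Theta)$. Choose a point of $U$ where the numbers $\langle\alpha,\log x\rangle$ with $Q_\alpha\ne0$ are pairwise distinct.

Rescaling the logits of that policy by $t$ replaces each $x_j$ by $x_j^t$ and stays in the class. Hence
$$\sum_\alpha Q_\alpha\,e^{t\langle\alpha,\log x\rangle}=0\qquad\text{for all }t\in(0,1].$$
Exponentials with distinct rates are linearly independent, so this is impossible. Thus $r\le n\le d$, and at most $2d$ labels are not isolated.

**Removing the offsets.** If an isolated label occurs at a state, all actions at that state carry it. Merging the isolated labels into one label $0$ therefore changes no policy. Every $\pi_\theta$ is now proportional to $\kappa_{sa}\exp\vartheta_{c(s,a)}$ for some $\vartheta\in\mathbb R^{2d+1}$.

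The log-odds vectors of all policies of this form make up an affine subspace. Letting $t\to0$ in the rescaling shows that this subspace contains zero. So the factors $\kappa_{sa}$ can be removed by translating $\vartheta$. ∎

### B.3 Proof of Proposition 5.3

In both parts we use that $\iota(\hat\sigma,q)=0$ implies $\iota(\sigma,q)\le2\|\sigma-\hat\sigma\|$.

(i) Take an $\alpha$-net of the $\ell_1$ ball of radius $2$ in the given space, with at most $(1+4/\alpha)^m$ points. For each net point $v$, include the policy $q(\cdot|s)\propto v_+(s,\cdot)$, taken uniform where this row vanishes. Every mixture $\sigma$ is within $\epsilon_{\rm app}+\alpha$ of a net point $v$. Since $\sigma\ge0$, we have $\|\sigma-v_+\|\le\|\sigma-v\|$. Take $\hat\sigma=v_+$.

(ii) For $\sigma=\frac1n\sum_j\lambda^{\pi_j}$, take $\hat\sigma=\frac1n\sum_j(g_j\omega)\otimes\pi_j$, where $g_j$ is the function associated with $\pi_j$. Then $\|\sigma-\hat\sigma\|\le\epsilon_{\rm app}$, and the gated policy imitates $\hat\sigma$ exactly. There are at most $(1+|\mathcal G||\Pi|)^N$ gated policies. ∎

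### B.4 Proof of Theorem 5.4

We combine a lock with hidden states, as in Sekhari et al. (2021), with the set system of Nisan and Wigderson (1994). Action sets may depend on the state; duplicating actions gives a common action set.

**Construction.** Call the points of $\mathbb F_p^2$ *blocks*. For $x\in\{0,1\}^H$, let $T_x$ be the graph of the polynomial $j\mapsto\sum_{i=1}^Hx_ij^{i-1}$. Then $|T_x|=p$, and $|T_x\cap T_{x'}|\le H-1$ for $x\ne x'$.

There is a root, which is the initial state, and there are two absorbing states, a goal and a sink. Each block has $H$ layers of $2M$ states. An MDP is specified by a string $x^*$ and by a marking of $M$ states in every layer of every block as good. The other states are bad.

- At the root, the action is a block. It leads to a uniform state in the first layer of that block, good if the block lies in $T_{x^*}$ and bad otherwise.
- In layer $i$, the action is a bit. From a good state, the bit $x_i^*$ leads to a uniform good state of the next layer, or to the goal if $i=H$.
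- Every other move leads to a uniform bad state of the next layer, or to the sink if $i=H$.

The reward is one at the goal and zero elsewhere. The policy $\pi_x$ picks a uniform block of $T_x$ and then plays $x$. Let $\Pi=\{\pi_x\}$. The value of $\pi_{x^*}$ is $\gamma^{H+1}\ge1/8$.

Let $\bar\Pi$ consist of the policies whose probabilities are multiples of $p^{-3}$ and which are constant on each layer of each block. Then $\log|\bar\Pi|=\mathcal O(Hp^2\log p)$.

**Proof of (i).** Fix a mixture. At the root and in blocks outside $T_{x^*}$, its action distribution is the same at all visited states of a layer. Rounding it gives an imitation error of at most $1/p$ there.

In the blocks of $T_{x^*}$, let the student play $x^*$. Each component $\pi_x$ with $x\ne x^*$ has mass at most $(H-1)/p$ in these blocks. The total error is at most $1/p+2(H-1)/p\le2H/p$.

**Proof of (ii).** Draw $x^*$ and the markings uniformly. Append one untruncated run of the output policy to the learner's trajectories, for a total of $n\le2^{H-5}$ runs.

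Compare with an ideal experiment in which every visit to a layer shows a uniformly chosen unseen state, and the goal is never reached. In the real experiment, given $x^*$ and the history, a visit repeats a state with probability at most $n/M$. Otherwise, by symmetry of the marking, it shows a uniform unseen state. The two experiments can therefore be coupled until a state repeats or a run plays the string $x^*$.

The ideal experiment is independent of $x^*$. So the last run reaches the goal with probability at most
$$n2^{-H}+Hn^2/M\le3/64$$
when $M$ is large enough. The expected suboptimality is at least $1/8-3/64>1/16$ on average over the family, and hence in one of its members. ∎
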